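\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{^{\intercal}}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\po}{po}

\title{High-Dimensional Regression with Matrix and Vector Predictors:\\ Limit Laws, Rates, and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

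\begin{document}
\maketitle

\begin{abstract}
Lin, Zeng and Zhang studied least squares regression with a nuclear norm penalty on an $m\times q$ matrix coefficient and an $\ell_1$ penalty on a vector coefficient of length $p$. They showed that, in fixed dimension, the rescaled error converges weakly to the minimizer of a Gaussian quadratic program. We prove a nonasymptotic version of this theorem, in total variation, for correlated Gaussian predictors whose dimension may far exceed the sample size $n$. For rank $r$, sparsity $s$ and standard tuning, let $k\asymp r(m+q)+s\log(ep/s)$. The law of the estimator is within $O(k^{3/2}/n)$ of that of the Gaussian program, and within $O(k/n)$ after two scalar corrections. The corrected law is therefore valid whenever the minimax estimation error tends to zero. No signal strength or irrepresentability condition is needed. Both rates are optimal when the matrix part dominates $k$, and optimal up to the factor $\log(ep/s)$ in general.
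\end{abstract}

\section{Introduction}

Many studies record, for each subject, both an array of measurements and a list of ordinary covariates. An electroencephalogram accompanied by clinical variables is a typical example. Such data are described by the model
\begin{equation}\label{model}
y_i=\langle X_i,B\rangle+\langle z_i,\gamma\rangle+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $B\in\R^{m\times q}$ and $\gamma\in\R^p$ are unknown and the errors are independent $\cN(0,\sigma^2)$ variables, $\sigma>0$. We identify $\theta=(B,\gamma)$ with a vector in $\R^d$, $d=mq+p$. When $B$ has low rank and $\gamma$ is sparse, a natural estimator $\hat\theta_n=(\widehat B_n,\hat\gamma_n)$ is a solution of
\begin{equation}\label{est}
\min_{U,\beta}\ \sum_{i=1}^n\big(y_i-\langle X_i,U\rangle-\langle z_i,\beta\rangle\big)^2+\cP(U,\beta),\qquad \cP(U,\beta)=\rho\|U\|_*+\lambda\|\beta\|_1 .
\end{equation}

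Lin, Zeng and Zhang \cite{LZZ} analyzed \eqref{est} for fixed $d$, when the Gram matrix of the predictors converges to some $S\succ0$. Their Theorem~2.2 treats $\rho/\sqrt n\to\rho_0$ and $\lambda/\sqrt n\to\lambda_0$. It says that $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to the minimizer of
\begin{equation}\label{limit}
u\mapsto u\T Su-2w\T u+\cP_0'(\theta;u),\qquad w\sim\cN(0,\sigma^2S),
\end{equation}
where $\cP_0$ has weights $\rho_0,\lambda_0$ and the prime denotes the directional derivative (see Remark~\ref{rem:source}). This follows the results of Knight and Fu \cite{KF} for the lasso and of Bach \cite{Bach} for the nuclear norm. The theorem gives no rate, and it does not cover $d>n$, the regime of the experiments in \cite{LZZ}.

Several approaches reach high dimensions. Bellec and Kuchibhotla \cite{BK}, extending \cite{JM}, couple a convex regularized estimator with the minimizer of a quadratic program, at a distance that is a vanishing fraction of the estimation error. For Gaussian predictors with $d\asymp n$, the works \cite{BM,TAH,MM} describe the estimator through scalar fixed point equations. Celentano, Montanari and Wei \cite{CMW} treat the lasso with correlated predictors and prove concentration of normalized Lipschitz functionals. These are the closest earlier results. They do not approximate the probability of an arbitrary event, for instance that $\widehat B_n$ has a given rank and $\hat\gamma_n$ a given support. Exact formulas for the lasso with a fixed design appear in \cite{Zhou,ES}, and Asgari, Montanari and Saeed \cite{AMS} apply the Kac--Rice formula to random designs on the exponential scale.

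We make three contributions. First, for Gaussian predictors, we approximate the entire law of $\hat\theta_n$ in total variation, with an error equal in order to the minimax rate of estimation. Second, we prove lower bounds, which also locate the point at which the uncorrected Gaussian program fails. Third, we give a criterion for general convex penalties, together with a short companion result for deterministic predictors that contains the limit theorem of \cite{LZZ}. The main device is a change of variables that moves only the nearly saturated part of the subgradient. It allows the effective dimension to replace $d$.

Section~\ref{sec:main} states the upper bounds and proves the lower bounds. Section~\ref{sec:general} gives the general criterion and verifies it for \eqref{est}. Section~\ref{sec:end} discusses what remains open, and the appendices prove the criterion.

\medskip
\noindent{\bf Notations and preliminaries.}
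We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We put $\TV(\xi,\xi')=\sup_{\mathcal A}|\Pb(\xi\in\mathcal A)-\Pb(\xi'\in\mathcal A)|$, the supremum being over Borel sets. The standard Gaussian density on $\R^d$ is $\varphi_d$, and $\po_\nu(l)=e^{-\nu}\nu^l/l!$, with $\po_\nu(l)=0$ for $l<0$.

For a closed proper convex function $F$, we have $u=\Prox_F(g)$ if and only if $g-u\in\partial F(u)$. Both $\Prox_F$ and $I-\Prox_F$ are $1$-Lipschitz. The Jacobian $J$ of $\Prox_F$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$.

For $g\sim\cN(0,I_d)$ and a Lipschitz map $W:\R^d\to\R^d$, Stein's identity and its second-order form \cite{BZ} give
\begin{equation}\label{stein}
\E\langle g,W\rangle=\E\tr DW,\qquad \E\big(\langle g,W\rangle-\tr DW\big)^2\le\E\big(\|W\|^2+\|DW\|_F^2\big).
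\end{equation}
We also use the Gaussian Poincar\'e inequality $\Var\phi(g)\le\E\|\nabla\phi(g)\|^2$.

Let $P_1,Q_1$ contain the left and right singular vectors of a matrix $B$ for its nonzero singular values, and let $P_2,Q_2$ complete them to orthogonal matrices. By \cite{Watson},
\begin{equation}\label{subdiff}
\partial\|B\|_*=\{P_1Q_1\T+P_2ZQ_2\T:\ \|Z\|_2\le1\}.
\end{equation}
Consequently,
\begin{equation}\label{dirder}
\cP'(\theta;(U,\beta))=\rho\big(\tr(P_1\T UQ_1)+\|P_2\T UQ_2\|_*\big)+\lambda\Big(\sum_{\gamma_i\ne0}{\rm sgn}(\gamma_i)\beta_i+\sum_{\gamma_i=0}|\beta_i|\Big).
\end{equation}

\section{Distributional Analysis}\label{sec:main}

We compare any measurable choice of $\hat\theta_n$ with the solution of the Gaussian program
\begin{equation}\label{program}
\theta_n(\tau,\omega):=\underset{\vartheta\in\R^d}{\arg\min}\ \Big\{\omega\big[n(\vartheta-\theta)\T S(\vartheta-\theta)-2\tau\sqrt n\,w\T(\vartheta-\theta)\big]+\cP(\vartheta)\Big\},
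\end{equation}
where $w\sim\cN(0,\sigma^2S)$ and $\tau,\omega>0$ are deterministic. For $\tau=\omega=1$ this is \eqref{limit}, before the penalty is replaced by its directional derivative. The corrections $\tau,\omega$ will solve the known state evolution equations \cite{BM,CMW},
\begin{equation}\label{fixed}
\tau^2=1+\frac{\E\|S^{1/2}(\theta_n(\tau,\omega)-\theta)\|^2}{\sigma^2},\qquad
\omega=1-\frac{\E\,w\T(\theta_n(\tau,\omega)-\theta)}{\sigma^2\tau\sqrt n}.
\end{equation}

\begin{assumption}\label{as:design}
The vectors $({\rm vec}(X_i),z_i)$ are independent $\cN(0,S)$ with $S\succ0$, and are independent of the errors.
\end{assumption}

\begin{assumption}\label{as:structure}
For integers $1\le r\le\min\{m,q\}$ and $1\le s\le p$, the rank of $B$ is at most $r$ and $\gamma$ has at most $s$ nonzero entries. For some $\kappa\ge1$ and $c_0>0$, we have $\kappa^{-1}I\preceq S\preceq I$ and
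\[
\rho\ge2(1+c_0)\sigma\sqrt n\,(\sqrt m+\sqrt q),\qquad \lambda\ge2(1+c_0)\sigma\sqrt{2n\log(ep/s)}.
\]
\end{assumption}

The bound $S\preceq I$ is a choice of units. Define the effective dimension
\[
k:=\frac{r\rho^2+s\lambda^2}{\sigma^2n}.
\]
If $\rho$ and $\lambda$ are of the smallest order allowed, then $k\asymp r(m+q)+s\log(ep/s)$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:design} and \ref{as:structure}, there is a constant $C$, depending only on $\kappa$ and $c_0$, with the following property. If $n\ge Ck$, then \eqref{fixed} has a solution with $|\tau-1|+|\omega-1|\le Ck/n$ for which
\begin{equation}\label{main1}
\TV\big(\hat\theta_n,\theta_n(\tau,\omega)\big)\le C\,\frac kn .
\end{equation}
Moreover, for every $n$,
\begin{equation}\label{main2}
\TV\big(\hat\theta_n,\theta_n(1,1)\big)\le C\,\frac{k^{3/2}}n .
\end{equation}
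\end{theorem}

\noindent\textbf{Sketch of proof.}
The optimality conditions express $\hat\theta_n$ as a proximal mapping whose threshold depends on the residual norm. The area formula gives the joint density of the input of this mapping and the residual norm. To integrate out the residual norm, we must vary it while holding the estimator fixed. Rescaling the whole subgradient would do this at a cost of order $d/n$. We rescale only its singular values and entries near the threshold, at a cost of order $k/n$. The terms of order $\sqrt{k/n}$ then cancel by symmetry. The full proof is in Section~\ref{sec:apply} and the appendices. \hfill$\blacksquare$

\begin{remark}
For standard tuning, $\sigma^2k/n$ is the order of the minimax squared error over this class \cite{CP,RWY}. Thus \eqref{main1} gives a limit law whenever that error tends to zero with $\sigma$ fixed. The bounds are uniform in the sizes of the nonzero singular values and entries.

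When $S=I$, the two blocks of \eqref{program} are independent. They are obtained by adding independent $\cN(0,\sigma^2\tau^2/n)$ noise to the entries of $B$ and $\gamma$, and then soft thresholding the singular values at $\rho/(2n\omega)$ and the vector entries at $\lambda/(2n\omega)$. This determines the joint law of the rank, the singular subspaces and the support of the estimator up to an error $Ck/n$.
\end{remark}

All proofs use the coordinates
\[
h=\sigma^{-1}S^{1/2}(\vartheta-\theta),\qquad f(h)=\frac{1}{2\sigma^2}\cP(\theta+\sigma S^{-1/2}h).
\]
Under Assumption~\ref{as:design}, problems \eqref{est} and \eqref{program} become
\begin{align}
&\min_h\ \tfrac12\|\bar\varepsilon-Gh\|^2+f(h),\label{white1}\\
&\min_h\ \omega\big(\tfrac n2\|h\|^2-\tau\sqrt n\,\langle g,h\rangle\big)+f(h),\label{white2}
\end{align}
where $G\in\R^{n\times d}$, $\bar\varepsilon\in\R^n$ and $g\in\R^d$ have independent standard normal entries. We write $\hat h$ for the solution of \eqref{white1} corresponding to $\hat\theta_n$.

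The next theorem shows that strong signals force both rates.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:design} holds with $S=I$, and fix $n$ and $\rho,\lambda>0$. Let $\theta_0=(B_0,\gamma_0)$, where $B_0$ has rank $r\ge1$ and $\gamma_0$ has $s\ge1$ nonzero entries. Assume $\ell:=r(m+q-r)+s-1<n$. Take $\theta=j\theta_0$, and let $(\tau_j,\omega_j)$ be any sequence in a compact subset of $(0,\infty)^2$. Then, with an absolute constant $c>0$,
\[
\liminf_{j\to\infty}\TV\big(\hat\theta_n,\theta_n(\tau_j,\omega_j)\big)\ge\frac{\ell}{32n},\qquad
\liminf_{j\to\infty}\TV\big(\hat\theta_n,\theta_n(1,1)\big)\ge c\min\Big\{1,\frac{\ell^{3/2}}n\Big\}.
\]
\end{theorem}

We have $\ell\ge(r(m+q)+s)/3$. For standard tuning, the lower bounds therefore match Theorem~\ref{thm:main} whenever $s\log(ep/s)=O(r(m+q)+s)$. In that case the uncorrected program is uniformly accurate, within the range $\ell<n$, exactly when $k=o(n^{2/3})$.

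\begin{proof}
By passing to subsequences, assume $(\tau_j,\omega_j)\to(\tau,\omega)$. As $j\to\infty$, the function $f-f(0)$ converges locally uniformly to $f_\infty=\cP'(\theta_0;\cdot)/(2\sigma)$. Since $f_\infty$ is unbounded below, any solution of \eqref{white1} with penalty $f_\infty$ has a nonzero residual. By Lemma~\ref{lem:density}, there is almost surely at most one solution. By convexity, $\hat h$ converges to it if it exists, and $\|\hat h\|\to\infty$ otherwise. The solutions of \eqref{white2} converge as well. Total variation is lower semicontinuous under weak convergence on $\R^d\cup\{\infty\}$, so it suffices to bound the distance $d_\infty$ between the two limits.

By \eqref{dirder}, $f_\infty$ is invariant under translation by a subspace of dimension $\ell$. Split $h=(h_1,h_2)$ and $G=(G_1,G_2)$ along this subspace and its orthogonal complement. In \eqref{white2} we get $\|h_1\|^2\sim\tau^2\chi^2_\ell/n$. In \eqref{white1},
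\[
h_1=(G_1\T G_1)^{-1}G_1\T(\bar\varepsilon-G_2h_2),
\]
and $h_2$ solves the problem in which $(\bar\varepsilon,G_2)$ is projected onto the orthogonal complement of the range of $G_1$. Given $G_1$, this is a standard Gaussian problem with $n-\ell$ observations, independent of $G_1\T(\bar\varepsilon,G_2)$. Hence, given that a solution exists,
\begin{equation}\label{factor}
\|h_1\|^2\sim(1+\|h_2\|^2)\,\chi^2_\ell/\chi^2_{n-\ell+1},
\end{equation}
with three independent factors.

Let $t=\sqrt{\ell/2}$. The product formula for the gamma function gives
\[
M_\nu:=\big|\E(\chi^2_\nu)^{{\rm i}t}\big|=\prod_{i\ge0}\Big(1+\frac{t^2}{(\nu/2+i)^2}\Big)^{-1/2}.
\]
Since $1/x\le\sum_{i\ge0}(x+i)^{-2}\le1/x+1/x^2$, we have $M_\ell\ge e^{-3/2}$ and $M_{n-\ell+1}\le(1+\ell/n)^{-1/2}$. Use the test function $\|h_1\|^{2{\rm i}t}$, set to zero at infinity and where $h_1=0$. It yields
\[
2d_\infty\ge M_\ell(1-M_{n-\ell+1})\ge e^{-3/2}(1-2^{-1/2})\frac\ell n\ge\frac{\ell}{16n}.
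\]
This proves the first bound, and also the second when $\ell\le4$.

Now let $\tau=\omega=1$ and $\ell\ge5$. Put $H(y)=\Pb(\chi^2_\ell\le\ell y)$ and $Y\sim\chi^2_{n-\ell+1}/n$. Fourier inversion gives $|H''|\le\ell^2/(2\pi(\ell-4))\le\ell$, and Stirling's formula gives $H'(1)\ge c\sqrt\ell$. Also $\E Y=1-(\ell-1)/n$ and $\Var Y\le2/n$. Applying \eqref{factor} to the event $\{n\|h_1\|^2\le\ell\}$, we obtain
\[
d_\infty\ge H(1)-\E H(Y)\ge H(1)-H(\E Y)-\frac\ell n\ge c\min\Big\{1,\frac{\ell^{3/2}}n\Big\}-\frac\ell n .
\]
Since $\ell/n\le32d_\infty$, the second bound follows.
\end{proof}

\section{A Framework for General Convex Penalties}\label{sec:general}

In this section $\cP$ may be any closed proper convex function. If \eqref{est} has no solution, $\hat\theta_n$ is defined arbitrarily. Given $(\tau,\omega)$, put
\begin{equation}\label{scale}
\alpha=\frac\tau{\sqrt n},\quad R_0=\omega\tau\sqrt n,\quad F=\frac{f(\alpha\,\cdot)}{\alpha R_0},\quad u=\Prox_F(g),\quad x=g-u,\quad J=Du .
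\end{equation}
Then $\alpha u$ solves \eqref{white2}, and $x\in\partial F(u)$.

\begin{definition}\label{def:trim}
Let $L,K\ge1$. The problem is \emph{$(L,K)$-trimmable} if, for each $(\tau,\omega)\in[1,1+1/L]\times[1/2,1]$, there is an $L$-Lipschitz map $v:\R^d\to\R^d$ such that
\begin{align}
&x(g)+tv(g)\in(1+t)\,\partial F(u(g))\qquad\text{for all }g\text{ and all }|t|<1/L,\label{trim1}\\
&\E\big(\|u\|^2+\tr J+\|v\|^2+\|Dv\|_F^2\big)\le K.\label{trim2}
\end{align}
\end{definition}

The choice $v=x$ always satisfies \eqref{trim1}. For a penalty with large subdifferentials, a much smaller $v$ may do. The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{as:design} holds and the problem is $(L,K)$-trimmable. Then the conclusions of Theorem~\ref{thm:main} hold with $K$ in place of $k$, and with $C$ depending only on $L$.
\end{theorem}

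\subsection{Arbitrary Penalties and Deterministic Predictors}

We first record a standard Gaussian change of variables.

\begin{lemma}\label{lem:transport}
If $W:\R^d\to\R^d$ is $\frac12$-Lipschitz, then $g\mapsto g+W(g)$ is a bi-Lipschitz bijection and, almost everywhere,
\begin{equation}\label{jac}
\log\frac{\varphi_d(g+W)\det(I+DW)}{\varphi_d(g)}\ge-\big(\langle g,W\rangle-\tr DW\big)-\|W\|^2-\|DW\|_F^2 .
\end{equation}
For $g\sim\cN(0,I)$, we have $\TV(g+W(g),g)^2\le\E(\|W\|^2+\|DW\|_F^2)$.
\end{lemma}

\begin{proof}
The first claim follows from the contraction principle. The logarithmic series gives $\log\det(I+A)\ge\tr A-\|A\|_F^2$ for $\|A\|_2\le1/2$, and \eqref{jac} follows. The expectation of its left side is minus the Kullback--Leibler divergence of the law of $g+W(g)$ from $\cN(0,I)$. Now apply \eqref{stein} and Pinsker's inequality.
\end{proof}

\begin{corollary}\label{cor:any}
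Let $\cP$ be closed proper convex, $S\succ0$ and $\psi\in\partial\cP(\theta)$. Put $K_0=d+\|S^{-1/2}\psi\|^2/(\sigma^2n)$. The following statements hold with absolute constants.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:design}, the conclusions of Theorem~\ref{thm:main} hold with $K_0$ in place of $k$.
\item[(b)] Let the predictors be deterministic, with Gram matrix $nS_n$, and put $\Delta=S^{-1/2}S_nS^{-1/2}-I$. If $\|\Delta\|_2\le1/2$, then $\TV(\hat\theta_n,\theta_n(1,1))\le C\|\Delta\|_2\sqrt{K_0}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The vector $x_0=S^{-1/2}\psi/(2\sigma R_0)$ lies in $\partial F(0)$. Thus $u(x_0)=0$, so $\|u\|\le\|g-x_0\|$ and $\E\|u\|^2\le K_0$. With $v=x$, the problem is $(1,CK_0)$-trimmable. This proves (a).

For (b), take $\tau=\omega=1$. Then $\sqrt n\,\hat h=\Psi(\zeta)$ with $\zeta\sim\cN(0,I+\Delta)$, where $\Psi(\zeta)$ is the unique solution $u'$ of $\zeta\in(I+\Delta)u'+\partial F(u')$. On the other hand, $u(g)=\Psi(g+\Delta u(g))$. Apply Lemma~\ref{lem:transport} to $W=\Delta u$ and to $W=((I+\Delta)^{1/2}-I)g$, and use the triangle inequality.
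\end{proof}

\begin{remark}\label{rem:source}
Under the hypotheses of \cite[Theorem 2.2]{LZZ}, $K_0$ is bounded and $\Delta\to0$, so the distance in (b) tends to zero. By convexity, $\sqrt n(\theta_n(1,1)-\theta)$ converges for each $w$ to the minimizer of \eqref{limit}. This recovers that theorem, with one correction. The statement in \cite{LZZ} has the sum of the absolute diagonal entries of $P_2\T UQ_2$ where \eqref{dirder} has its nuclear norm. The case $B=0$ shows that the nuclear norm is required.
\end{remark}

\subsection{Application to Low Rank and Sparse Coefficients}\label{sec:apply}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=c_0/(3+2c_0)$ and $L=\sqrt\kappa/\delta$. By Theorem~\ref{thm:general}, it suffices to show that the problem is $(L,Ck)$-trimmable.

Fix $(\tau,\omega)$ as in Definition~\ref{def:trim}, so that $1/2\le\omega\tau\le1+\delta$. Let $\bar\cP=\cP/(2\sigma R_0)$, and denote its weights by $\bar\rho,\bar\lambda$. Then $F(u)=\bar\cP(\theta/(\sigma\alpha)+S^{-1/2}u)$. Since $(1+\delta)/(1-2\delta)=1+c_0$, Assumption~\ref{as:structure} gives
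\begin{equation}\label{weights}
(1-2\delta)\bar\rho\ge\sqrt m+\sqrt q,\qquad(1-2\delta)\bar\lambda\ge\sqrt{2\log(ep/s)},\qquad r\bar\rho^2+s\bar\lambda^2\le k .
\end{equation}
Let $\mathcal B=\{(Y,\upsilon):\|Y\|_2\le(1-2\delta)\bar\rho,\ \|\upsilon\|_\infty\le(1-2\delta)\bar\lambda\}$. Writing $\sigma_i(Y)$ for the singular values, we have
\begin{equation}\label{distance}
\dist^2((Y,\upsilon),\mathcal B)=\sum_i\big(\sigma_i(Y)-(1-2\delta)\bar\rho\big)_+^2+\sum_i\big(|\upsilon_i|-(1-2\delta)\bar\lambda\big)_+^2 .
\end{equation}

\emph{Step 1: the noise.}
Let $\zeta=S^{1/2}g$ and $\mathsf D=\dist(\zeta,\mathcal B)$. A standard Gaussian $m\times q$ matrix has expected spectral norm at most $\sqrt m+\sqrt q$ \cite{DS}. Since $S\preceq I$, Jensen's inequality gives the same bound for the matrix block of $\zeta$. The norm of this block is a $1$-Lipschitz function of $g$, so it exceeds $\sqrt m+\sqrt q+t$ with probability at most $e^{-t^2/2}$. Each coordinate satisfies $\E(|\zeta_i|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence
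\[
\E\mathsf D^2\le2\min\{m,q\}+s\le k .
\]

\emph{Step 2: the solution.}
We use the usual decomposability argument \cite{NRWY}. For a matrix $U$, let $U'=U-P_2P_2\T UQ_2Q_2\T$. Then $U'$ has rank at most $2r$ and $\|U'\|_F\le\|U\|_F$, and
\[
\|B+U\|_*-\|B\|_*\ge\|U\|_*-2\|U'\|_*\ge\|U\|_*-2\sqrt{2r}\,\|U\|_F .
\]
Similarly, $\|\gamma+\beta\|_1-\|\gamma\|_1\ge\|\beta\|_1-2\sqrt s\,\|\beta\|$. Both bounds hold for any multiple of $\theta$. With $\tilde u=S^{-1/2}u$, we obtain
\begin{align*}
\langle g,u\rangle-\|u\|^2=\langle x,u\rangle&\ge F(u)-F(0)\ge\bar\cP(\tilde u)-\sqrt{8k}\,\|\tilde u\|,\\
\langle g,u\rangle=\langle\zeta,\tilde u\rangle&\le(1-2\delta)\bar\cP(\tilde u)+\mathsf D\|\tilde u\| .
\end{align*}
Therefore $\|u\|^2+2\delta\bar\cP(\tilde u)\le\sqrt\kappa(\mathsf D+\sqrt{8k})\|u\|$. It follows that $\|u\|^2$ and $\langle g,u\rangle$ are at most $C(\mathsf D^2+k)$. By \eqref{stein}, $\E(\|u\|^2+\tr J)\le Ck$.

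\emph{Step 3: the trimming map.}
Write $S^{1/2}x=(Y,\upsilon)$. This is a subgradient of $\bar\cP$ at $\theta/(\sigma\alpha)+\tilde u$. Define
\[
v=\delta^{-1}S^{-1/2}\Prox_{(1-\delta)\bar\cP}(Y,\upsilon),
\]
which is an $L$-Lipschitz function of $g$. The matrix block of $S^{1/2}(x+tv)$ is obtained from $Y$ by applying
\[
\varsigma\mapsto\varsigma+t\delta^{-1}\big(\varsigma-(1-\delta)\bar\rho\big)_+
\]
to its singular values. For $|t|<\delta$, this function increases from $[0,\bar\rho]$ onto $[0,(1+t)\bar\rho]$. The absolute values of the entries of $\upsilon$ are transformed in the same way, with $\bar\lambda$ in place of $\bar\rho$. By \eqref{subdiff} and its analogue for the $\ell_1$ norm, \eqref{trim1} holds.

\emph{Step 4: the size of the trimming map.}
Let $r'$ count the singular values of $Y$ that are at least $(1-\delta)\bar\rho$. Let $s'$ count the entries with $|\upsilon_i|\ge(1-\delta)\bar\lambda$, and put $k'=r'\bar\rho^2+s'\bar\lambda^2$. Since $(Y,\upsilon)=\zeta-S^{1/2}u$, formula \eqref{distance} gives $\delta^2k'\le(\mathsf D+\|u\|)^2$. Thus $\E k'\le Ck$. Also $\|v\|^2\le\kappa k'$.

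Suppose that $v$ is differentiable at $g$. In a neighborhood of $g$, the matrix block of $S^{1/2}v$ has rank at most $r'(g)$, and its vector block is supported on a fixed set of $s'(g)$ coordinates. Taking difference quotients, we see that the matrix blocks of the range of $S^{1/2}Dv$ form a linear space of matrices of rank at most $2r'$.

Such a space has dimension at most $2r'(m+q)$. Indeed, choose an element $U_0$ of maximal rank, and bases in which $U_0$ is an invertible upper left block bordered by zeros. For any $U$ in the space, the Schur complement of that block in $U_0+tU$ vanishes for small $t$. Its first-order term is the lower right block of $U$, which must therefore be zero.

By \eqref{weights}, the rank of $Dv$ is at most $2r'(m+q)+s'\le2k'$. Hence $\|Dv\|_F^2\le2L^2k'$, and \eqref{trim2} holds with $K=Ck$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

After two scalar corrections, the Gaussian program of \cite{LZZ} approximates the probability of every event for the estimator, with an error of the order of the minimax rate. Two limitations should be stated. The high-dimensional results require Gaussian predictors; for deterministic predictors we prove only Corollary~\ref{cor:any}(b), which needs an invertible Gram matrix. Also, the lower bounds contain $s$ where the upper bounds contain $s\log(ep/s)$, so a logarithmic gap remains when the vector part dominates. It would be useful to construct trimming maps for the fused and sorted $\ell_1$ penalties, for which we only have the bound of Corollary~\ref{cor:any}(a) in terms of $d$.

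\appendix
\section{Preliminaries on the Kac--Rice Formula}

Fix a closed proper convex function $f$ and a number $\alpha>0$. For $(g,R)\in\R^d\times(0,\infty)$, let $F_R=f(\alpha\,\cdot)/(\alpha R)$. Throughout this appendix, we put
\begin{gather*}
u=\Prox_{F_R}(g),\qquad x=g-u,\qquad J=D_gu,\qquad h=\alpha u,\\
a=\sqrt{1+\|h\|^2},\qquad b=R+\langle h,x\rangle,\qquad\nu=R/\alpha .
\end{gather*}
The pairs $(g,R)$ parametrize all triples $(h,x,R)$ with $Rx\in\partial f(h)$. Adjoining a subgradient to the estimator is the idea of \cite{Zhou}. Write the density of the $\chi_n$ law as $c_n\varsigma^{n-1}e^{-\varsigma^2/2}$, and define
\begin{equation}\label{density}
\mathsf p(g,R)=c_n(R/a)^{n-1}e^{-b^2/2}\varphi_d(x)\ \E\det\big(I-J+\nu^{-1}(xx\T+\mathcal W)J\big),
\end{equation}
where $\mathcal W$ is Wishart with $n-1$ degrees of freedom and scale matrix $I-hh\T/a^2$.

\begin{lemma}\label{lem:density}
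Almost surely, if \eqref{white1} has a solution with nonzero residual, then it has no other solution. The probability that such a solution exists and belongs to a Borel set $\mathcal A$ is $\iint1\{h\in\mathcal A\}\,\mathsf p(g,R)\,dg\,dR$.
\end{lemma}

\begin{proof}
Let $A=(-G,\bar\varepsilon)$, $W=A\T A$, $\bar h=(h,1)$ and $\bar y=R(-x,b)$. Since $\langle\bar h,\bar y\rangle=R^2$, the equation
\[
\Phi(g,R):=W\bar h-\bar y=0
\]
is equivalent to $\|\bar\varepsilon-Gh\|=R$ and $G\T(\bar\varepsilon-Gh)=Rx$. Its zeros thus correspond bijectively to the solutions of \eqref{white1} with nonzero residual. All solutions have the same residual, so the zero set is convex.

\emph{The Jacobian.}
Along the curve $t\mapsto(g+tx,R/(1+t))$, both $h$ and $Rx$ are constant. Together with nonexpansiveness in $g$, this shows that $u$ is locally Lipschitz in $(g,R)$. It also shows that, at a point of differentiability, $D\Phi$ maps $(x,-R)$ to $(0,2R^2)$. Let $W_{11}$ be the leading $d\times d$ block of $W$. The derivative in $g$ of the first $d$ components of $\Phi$ is $RM$, where $M=I-J+\nu^{-1}W_{11}J$. Moreover,
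\[
\det M=\det(I-J+\nu^{-1}J^{1/2}W_{11}J^{1/2})\ge0 .
\]
Hence $|\det D\Phi|=2R^{d+1}\det M$.

\emph{The area formula.}
Let $A_1\T$ be the first row of $A$, and condition on the matrix $A'$ of the other rows. On the open set $O=\{(g,R):R>\|A'\bar h\|\}$, put
\[
R_1=\sqrt{R^2-\|A'\bar h\|^2},\qquad\Xi=\big(\bar y-(A')\T A'\bar h\big)/R_1 .
\]
The zeros of $\Phi$ with $\langle A_1,\bar h\rangle\ne0$ are exactly the points of $O$ at which $\Xi=\pm A_1$. Differentiating the identity $\Xi\Xi\T\bar h+(A')\T A'\bar h=\bar y$ gives $(R_1I+\Xi\bar h\T)D\Xi=-D\Phi$, with $D\Phi$ evaluated at $A_1=\Xi$. As $\langle\Xi,\bar h\rangle=R_1$, the first factor has determinant $2R_1^{d+1}$. Therefore $|\det D\Xi|=(R/R_1)^{d+1}\det M$.

The area formula for locally Lipschitz maps \cite{EG} states that
\[
\int_O\phi\,|\det D\Xi|=\int_{\R^{d+1}}\sum_{z\in\Xi^{-1}(\xi)}\phi(z)\,d\xi\qquad\text{for Borel }\phi\ge0 .
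\]
In particular, almost every fiber is countable. By convexity, a zero with $\langle A_1,\bar h\rangle\ne0$ is then almost surely the only zero. Its subprobability density is
\begin{equation}\label{area}
2\,\E_{A'}\big[1_O\,\varphi_{d+1}(\Xi)\,(R/R_1)^{d+1}\det M\big].
\end{equation}

Almost surely no zero has $\langle A_1,\bar h\rangle=0$. For $n=1$, this holds because $R>0$. For $n>1$, such a zero would give a solution, with nonzero residual, of the problem without the first observation. By induction that solution is unique and is a function of $A'$. The independent vector $A_1$ is orthogonal to the corresponding $\bar h\ne0$ with probability zero.

\emph{Evaluation of \eqref{area}.}
Fix $(g,R)$ and rotate $\R^{d+1}$ so that $\bar h$ points along the first axis. Let $\bar y_\perp$ be the component of $\bar y$ orthogonal to $\bar h$. When $A_1=\Xi$, the first column of $A$ is a vector $\xi=(\xi_1,\xi')$ of length $\varsigma=R/a$, with $\xi_1=R_1/a$. The matrix $\bar A$ of the other columns satisfies $\bar A\T\xi/\varsigma=\bar y_\perp/R$.

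Fix $\xi'$. For a standard Gaussian $\bar A$, the factor $\varphi_d(\Xi_\perp)(\varsigma/\xi_1)^d$ in \eqref{area} is the conditional density of $\bar A\T\xi/\varsigma$ at $\bar y_\perp/R$, given the last $n-1$ rows of $\bar A$. By Bayes' rule for Gaussian vectors, integration against this factor gives $\varphi_d(\bar y_\perp/R)$ times the conditional expectation given $\bar A\T\xi/\varsigma=\bar y_\perp/R$. Under this conditioning, and for every $\xi$, the matrix $W-\bar y\bar y\T/R^2$ is Wishart with $n-1$ degrees of freedom and scale $I-\bar h\bar h\T/a^2$. In the original coordinates, $W_{11}$ thus has the law of $xx\T+\mathcal W$.

The remaining integral is a surface integral over two hemispheres:
\[
2\int_{\|\xi'\|<\varsigma}\varphi_n(\xi)\frac{\varsigma}{\xi_1}\,d\xi'=c_n\varsigma^{n-1}e^{-\varsigma^2/2}.
\]
Finally, $\varsigma^2+\|\bar y_\perp\|^2/R^2=\|x\|^2+b^2$, so \eqref{area} equals \eqref{density}.
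\end{proof}

\begin{lemma}\label{lem:lower}
Let $n\ge2$. For almost every $(g,R)$, there is a nonnegative integer random variable $N$ with $\Var N\le\E N$ such that
\[
\mathsf p(g,R)\ge\varphi_d(g)\sqrt{2(n-1)}\;a^{-2}e^{-(b-1/\alpha)^2/2}\ \E\po_\nu(n-1-N).
\]
If $\epsilon:=x\T Jx/\nu+\|h\|^2\le1/2$, then also $|\E N-\tr J|\le3\epsilon$.
\end{lemma}

\begin{proof}
Define the positive semidefinite matrices
\[
M_0=I-J+\nu^{-1}J^{1/2}xx\T J^{1/2},\qquad M_1=J^{1/2}(I-hh\T/a^2)J^{1/2},
\]
and let $Q(t)=\det(M_0+tM_1)$. Since $M_0+M_1\succeq I-J^{1/2}hh\T J^{1/2}/a^2\succ0$, we have $Q(1)\ge a^{-2}$. By simultaneous diagonalization, $Q(t)/Q(1)$ is the generating function of a sum $N$ of independent Bernoulli variables, with $\E N=\tr((M_0+M_1)^{-1}M_1)$. The bounds $\|M_0+M_1-I\|_*\le\epsilon$, $\|M_1-J\|_*\le\epsilon$ and $\|M_1\|_2\le1$ give the last claim.

A determinant is affine along rank-one directions. Hence, as in \cite{MSS}, for $z\sim\cN(0,M_1)$ and any matrix $M'$,
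\[
\E\det(M'+zz\T/\nu)=(1+\nu^{-1}\partial_t)\det(M'+tM_1)\big|_{t=0}.
\]
Applying this $n-1$ times shows that the expected determinant in \eqref{density} is
\[
(1+\nu^{-1}\partial_t)^{n-1}Q(t)\big|_{t=0}=Q(1)\,(n-1)!\,e^\nu\nu^{-(n-1)}\,\E\po_\nu(n-1-N).
\]
Next, $\langle u,x\rangle=b/\alpha-\nu$ and $\|u\|^2=(a^2-1)/\alpha^2$, so
\[
e^{\nu-b^2/2}\varphi_d(x)=\varphi_d(g)\,e^{-(b-1/\alpha)^2/2}e^{(a/\alpha)^2/2}.
\]
Since $R/(a\nu)=\alpha/a$, it remains to note that, for every $\varsigma>0$,
\[
c_n(n-1)!\,\varsigma^{-(n-1)}e^{\varsigma^2/2}\ge\frac{2^{n/2}\Gamma(\frac{n+1}2)}{\sqrt\pi}\Big(\frac e{n-1}\Big)^{(n-1)/2}\ge\sqrt{2(n-1)} .
\]
Here we minimized over $\varsigma$, and used the duplication formula and Stirling's lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:proof}

All constants depend only on $L$. We may assume that $n/K$ exceeds a large constant, since otherwise the bound corresponding to \eqref{main2} is trivial. We use the notation \eqref{scale}.

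\emph{Step 1: the corrections.}
By \eqref{stein}, equations \eqref{fixed} read
\[
\tau=\big(1+\tau^2\E\|u\|^2/n\big)^{1/2},\qquad\omega=1-\E\langle g,u\rangle/n=1-\E\tr J/n .
\]
The right sides are continuous in $(\tau,\omega)$, by continuity of the proximal mapping and dominated convergence. On the rectangle of Definition~\ref{def:trim}, they lie in $[1,1+2K/n]$ and $[1-K/n,1]$. Brouwer's theorem gives a solution, which we fix. It satisfies
\begin{equation}\label{center}
\nu_0:=R_0/\alpha=n-\E\tr J\in[n/2,n],\qquad R_0+\alpha\E\langle u,x\rangle=1/\alpha .
\end{equation}
Note also that $R_0\asymp\sqrt n$ and $\alpha\asymp n^{-1/2}$.

\emph{Step 2: the change of variables.}
For $|t|\le1/(2L)$, put $g_t=g+tv(g)$ and $x_t=x+tv$. The map $g\mapsto g_t$ is a bi-Lipschitz bijection. By \eqref{trim1},
\begin{equation}\label{same}
\Prox_{(1+t)F}(g_t)=u(g).
\end{equation}
Let $J_t$ be the Jacobian of $\Prox_{(1+t)F}$ at $g_t$. For each $t$ and almost every $g$, the chain rule gives $J=J_t(I+tDv)$. Since $J_t\succeq0$, it follows that
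\begin{equation}\label{trace}
|\tr J_t-\tr J|\le L|t|\tr J_t\le2L|t|\tr J .
\end{equation}
The points $x_{t'}/(1+t')=x+\frac{t'}{1+t'}(v-x)$, for $|t'|<1/L$, all lie in $\partial F(u)$. So $\Prox_{(1+t)F}$ is constant near $g_t$ in the direction $v-x$. Therefore
\begin{equation}\label{kernel}
J_tx=J_tv,\qquad x_t\T J_tx_t=(1+t)^2v\T J_tv\le4\|v\|^2 .
\end{equation}

\emph{Step 3: fluctuations.}
Let $Z_1=\langle u,x\rangle-\E\langle u,x\rangle$ and $Z_2=\tr J-\E\tr J$, and define
\[
\Lambda(g)=K+\|u\|^2+\tr J+\|v\|^2+\|Dv\|_F^2+Z_1^2+Z_2^2+\big(\langle g,v\rangle-\tr Dv\big)^2 .
\]
By \eqref{kernel} with $t=0$,
\[
\nabla\langle u,x\rangle=Jv+(I-J)u,\qquad\nabla\langle g,u\rangle=Jv+(I+J)u .
\]
The Poincar\'e inequality bounds the variances of both inner products by $CK$. By \eqref{stein} and $\|J\|_F^2\le\tr J$, both $\langle g,u\rangle-\tr J$ and $\langle g,v\rangle-\tr Dv$ have second moment at most $K$. Hence $\E Z_2^2\le CK$, and
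\begin{equation}\label{budget}
\E\Lambda\le CK .
\end{equation}

\emph{Step 4: integrating out the residual norm.}
For $|\xi|\le R_0/(4L)$, set
\[
R=R_0+\xi,\qquad\eta=\xi/R_0,\qquad t=-\eta/(1+\eta).
\]
Then $|t|\le1/(3L)$ and $F_R=(1+t)F$. Lemma~\ref{lem:density}, the substitution $g\mapsto g_t$ and \eqref{same} give, for every Borel set $\mathcal A$,
\begin{equation}\label{sub}
\Pb(\hat h\in\mathcal A)\ge\int1\{\alpha u(g)\in\mathcal A\}\,\mathcal I(g)\,dg,\qquad
\mathcal I(g):=\int_{|\xi|\le R_0/(4L)}\mathsf p(g_t,R)\det(I+tDv)\,d\xi .
\end{equation}
We claim that, for almost every $g$,
\begin{equation}\label{claim}
\mathcal I(g)\ge\varphi_d(g)\big(1-C\Lambda(g)/n\big).
\end{equation}
Together with \eqref{budget} and \eqref{sub}, this gives $\Pb(\hat h\in\mathcal A)\ge\Pb(\alpha u\in\mathcal A)-CK/n$ for all $\mathcal A$. Taking complements yields the first bound of the theorem.

To prove \eqref{claim}, fix $g$ with $\Lambda\le cn$ for a small constant $c$. For other $g$ the claim is trivial when $C\ge1/c$. By Fubini's theorem, we may assume that Step 2 and Lemma~\ref{lem:lower} apply for almost every $\xi$. Give $\xi$ the density $\varpi(\xi)=e^{-\xi^2}/(\varpi_0\sqrt\pi)$ on the range of integration, where $\varpi_0\ge1-C/n$ by Chebyshev's inequality. Write $\E_\xi$ for the corresponding expectation. By symmetry,
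\begin{equation}\label{symmetry}
\E_\xi\xi=0,\qquad|\E_\xi t|+\E_\xi t^2+\E_\xi\eta^2\le C/n,\qquad\E_\xi\log(1+\eta)=-\tfrac12\E_\xi\eta^2+O(n^{-2}).
\end{equation}
Apply Lemma~\ref{lem:lower} at $(g_t,R)$. There $\nu=\nu_0(1+\eta)$, $b=R+\alpha\langle u,x_t\rangle$ and $a^2=1+\alpha^2\|u\|^2\le e^{C\Lambda/n}$. Jensen's inequality with respect to $\varpi$ gives
\begin{equation}\label{jensen}
\log\frac{\mathcal I(g)}{\varphi_d(g)}\ge\E_\xi\big(\xi^2+T_1+T_2+T_3\big)-C\Lambda/n,
\end{equation}
where
\[
T_1=\log\frac{\varphi_d(g_t)\det(I+tDv)}{\varphi_d(g)},\quad T_2=-\frac{(b-1/\alpha)^2}2,\quad T_3=\log\Big(\sqrt{2\pi n}\;\E_N\po_\nu(n-1-N)\Big).
\]

By \eqref{jac} with $W=tv$, and by \eqref{symmetry},
\begin{equation}\label{T1}
\E_\xi T_1\ge-C\Lambda/n .
\end{equation}
By \eqref{center}, $b-1/\alpha=\xi+\alpha Z_1+\alpha t\langle u,v\rangle$. Here $\alpha^2Z_1^2\le C\Lambda/n$ and $|\alpha t\langle u,v\rangle|\le C|\xi|\Lambda/n$. The cross term $\xi Z_1$ has mean zero, so
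\begin{equation}\label{T2}
\E_\xi T_2\ge-\tfrac12\E_\xi\xi^2-C\Lambda/n .
\end{equation}

We turn to $T_3$. By \eqref{kernel}, the quantity $\epsilon$ of Lemma~\ref{lem:lower} is at most $C\Lambda/n\le1/2$. With \eqref{center} and \eqref{trace}, this shows that $\mu=\E_NN$ satisfies
\begin{equation}\label{mean}
\mu\le C\Lambda\le n/2,\qquad n-1-\mu=\nu_0-1-Z_2+O\big((|\eta|+n^{-1})\Lambda\big).
\end{equation}
The sequence $\po_l(l)$ decreases in $l$, and $\po_n(n)\ge(2\pi n)^{-1/2}e^{-1/(12n)}$. Also $l\log(l/\nu_0)-l+\nu_0\le(l-\nu_0)^2/\nu_0$. Thus, for $0\le l\le n$,
\begin{equation}\label{poisson}
\log\big(\sqrt{2\pi n}\,\po_\nu(l)\big)\ge-\frac1{12n}-\frac{(l-\nu_0)^2}{\nu_0}+l\log(1+\eta)-\nu_0\eta .
\end{equation}
Take $l=n-1-N$. Since $\Var N\le\mu\le n/2$, we have
\[
\Pb(l<0)\le2/n,\qquad\E_N\big[|N-\mu|\,1\{l<0\}\big]\le2\mu/n .
\]
Conditionally on $l\ge0$, the mean of $l$ is therefore $n-1-\mu+O(\mu/n)$, and the mean of $(l-\nu_0)^2$ is at most $2\mu+2(n-1-\mu-\nu_0)^2$. Apply Jensen's inequality under this conditional law. Using \eqref{mean}, \eqref{poisson} and $\Lambda\le n$, we get
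\[
T_3\ge(\nu_0-1-Z_2)\log(1+\eta)-\nu_0\eta-C(\eta^2+n^{-1})\Lambda .
\]
Now $Z_2$ does not depend on $\xi$, and $\nu_0/R_0^2=1/(\omega\tau^2)\le1+2K/n$. So \eqref{symmetry} gives
\begin{equation}\label{T3}
\E_\xi T_3\ge-\tfrac12\E_\xi\xi^2-C\Lambda/n .
\end{equation}
Insert \eqref{T1}, \eqref{T2} and \eqref{T3} in \eqref{jensen}. The terms in $\E_\xi\xi^2$ cancel, and \eqref{claim} follows.

\emph{Step 5: removing the corrections.}
Let $W=(\tau-1)u+(\omega\tau-1)v$. Both coefficients are $O(K/n)$, so $W$ is $\frac12$-Lipschitz and $|\omega\tau-1|<1/L$. For $h=\alpha u(g)$, condition \eqref{trim1} with $t=\omega\tau-1$ gives
\[
g+W(g)-\sqrt n\,h=x+tv\in\omega\tau\,\partial F(u)=n^{-1/2}\partial f(h).
\]
Thus $h$ also solves \eqref{white2} with parameters $(1,1)$ and input $g+W(g)$. By Lemma~\ref{lem:transport} and \eqref{trim2},
\[
\TV\big(\theta_n(\tau,\omega),\theta_n(1,1)\big)\le\TV(g+W(g),g)\le CK^{3/2}/n .
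\]
The triangle inequality gives the second bound of the theorem. \hfill$\blacksquare$

\end{document}
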